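\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmax}{p^{\mathrm{max}}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{Exact Leakage and Polynomial-Time Disaggregation of Cumulative Best Responses in Energy Trading Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the energy trading game of Kampezidou et al., a demand-response aggregator learns the sum of the prosumers' best responses in place of their private data. This paper determines exactly what that sum reveals, provided that no hourly limit binds under a flat price. As a function of the admissible price, the summed load shift is equivalent to the anonymous list of individual load shifts and inelasticities at every admissible price. Prosumers are merged in this list only when their shifts per unit of elasticity coincide. The cause is the daily demand constraint: for general polyhedral constraints, the equivalence holds if and only if no two permitted constraint normals are orthogonal. A deterministic algorithm computes the list from polynomially many exact price queries, with no genericity assumption. For generic inelasticities, $O(NT^2)$ queries recover the exact response map of $N$ prosumers over $T$ hours. Finally, if prices can empty any $k$ hours, then the load profiles of fewer than $2^k$ prosumers can always be reconstructed, and the threshold $2^k$ is sharp.
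\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{emand} response (DR) lets buildings absorb the variability of renewable generation, and small participants reach the wholesale market through an aggregator. To price their flexibility, the aggregator must know how they react. However, the hourly load of a building discloses when it is occupied and how it is used. A natural compromise is to work only with totals. Kampezidou, Romberg, Vamvoudakis and Mavris \cite{source} adopt it in a Stackelberg game where prosumers buy and sell energy while meeting a daily demand. Their aggregator broadcasts trial prices, learns the cumulative best response $d^\star(p)$, and optimizes against it. They call the scheme privacy-preserving because no objective, constraint or parameter is transmitted. This raises a question: \emph{what does the function $d^\star$ itself say about the individuals?} We answer it in the setting most favorable to the prosumers, where perfect secure summation hides every individual message.

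\emph{Related Work:} Privacy is argued on similar grounds in \cite{cianchi}, where only the users' actions are communicated. Secure summation protects the same type of feasible set in \cite{beaude}, within a different protocol, and noise is added in \cite{han}. Existing inference methods use the individual iterates \cite{farokhi}, consumer-specific prices \cite{gomez}, a known list of candidate profiles \cite{voyez}, or the other participants' data \cite{ravi}. Local identifiability from noisy aggregates is studied in \cite{zhang}. In federated learning, a server can defeat aggregation by altering the model that the clients evaluate \cite{fowl}. Our aggregator has no side information and controls only one common, capped price vector. The closest work we know is that of Bei et al.\ \cite{bei}, who learn linear, CES and Leontief Fisher markets from aggregate demand queries. Those models have no private hourly limits, which are the main unknowns here. We know of no earlier characterization of the information in a sum of polyhedral projections.

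Several of our tools are borrowed. Reading parameters from derivative jumps, and telling first-level kinks from deeper ones, is familiar from the extraction of ReLU networks \cite{rolnick,carlini}. We also use the Euler characteristic of convex sets \cite{barvinok}, the tangent method of \cite{eisner}, partial identification \cite{wigderson}, and the parity construction of null designs \cite{frankl}.

\emph{Contributions:} First, the information in $d^\star$ is characterized exactly, together with the constraint geometries for which the characterization holds (Theorem \ref{thm:leak}). Second, this information is extracted in polynomial time, even with arbitrary ties among prosumers (Theorem \ref{thm:algo}). Third, for generic inelasticities, $O(NT^2)$ queries recover $d^\star$ and every non-affine individual shift function (Theorem \ref{thm:generic}). This determines the exact equilibria, where \cite{source} obtains approximate ones. Fourth, the population size at which load profiles can first become ambiguous is found exactly (Theorem \ref{thm:threshold}).

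\emph{Nomenclature}:
\begin{equation*}
\begin{array}{rl}
N,\ T & \text{prosumers, hours; } [T]=\{1,\dots,T\}\\
e_t,\ \one_S & \text{unit vector, indicator vector of } S\\
x_i^0,\ b_i & \text{scheduled demand, flat-price demand}\\
u_i,\ c_i & \text{inelasticity, elasticity } 1/(2u_i)\\
K_i,\ \ell_i,\ h_i & \text{scaled feasible set and its bounds}\\
\Pi_K & \text{Euclidean projection onto } K\\
z_i(p),\ D(p) & \text{scaled load shift, summed load shift}\\
M_p,\ \chi & \text{anonymous response list, census}\\
\osc(p) & \max_t p_t-\min_t p_t
\end{array}
\end{equation*}

Section \ref{sec:form} recalls the game and defines what the aggregator observes. Section \ref{sec:main} contains the results, Section \ref{sec:example} a worked example, and Section \ref{sec:concl} the conclusions. The Appendix proves Theorem \ref{thm:algo}.

\section{Game and Information Formulation}\label{sec:form}
Let $T\ge3$. The aggregator posts a price $p\in\mathbb{P}=[0,\pmax]^T$, where $\pmax>0$, and the prosumers respond.

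\subsection{The prosumer's problem}
As in \cite{source}, prosumer $i$ has a schedule $x_i^0$, a daily demand $W_i$ and an inelasticity $u_i>0$. For a flexibility parameter $a\ge1$, her best response $x_i^\star(p)$ solves
\begin{equation}\label{eq:pros}
\begin{split}
\max_x\ & p^\top(x_i^0-x)-u_i\|x_i^0-x\|^2\\
\text{s.t. }& \one^\top x=W_i,\qquad 0\le x\le a x_i^0 .
\end{split}
\end{equation}
Put $Q_i=\one^\top x_i^0-W_i$, $b_i=x_i^0-(Q_i/T)\one$ and $c_i=1/(2u_i)$. The following assumption is in force for the game throughout.

\begin{assumption}\label{ass:slack}
No hourly limit binds under a flat price, i.e., $0<b_{it}<ax_{it}^0$ for all $i$ and $t$.
\end{assumption}

For example, if $Q_i=0.01W_i$, as in experiments of \cite{source}, this says that every hourly load exceeds $1/101$ of the prosumer's mean hourly load. If $Q_i=0$ and $a>1$, it says that the loads are positive.

Let $E=\{z\in\mathbb{R}^T:\one^\top z=0\}$. The substitution $x=b_i-c_iz$, with $z\in E$, turns the objective into a constant plus $c_i(p^\top z-\|z\|^2/2)$. Hence
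\begin{equation}\label{eq:proj}
x_i^\star(p)=b_i-c_iz_i(p),\qquad z_i(p)=\Pi_{K_i}(p),
\end{equation}
where $K_i=\{z\in E:\ell_i\le z\le h_i\}$, $h_i=b_i/c_i$ and $\ell_i=(b_i-ax_i^0)/c_i$. Assumption \ref{ass:slack} reads $\ell_i<0<h_i$. The KKT conditions give
\begin{equation}\label{eq:clip}
z_{it}(p)=\clip_{it}(p_t-\mu),
\end{equation}
where $\clip_{it}$ is the projection onto $[\ell_{it},h_{it}]$ and $\mu$ is any number for which the coordinates sum to zero.

Adding a multiple of $\one$ to $p$ changes no response. When discussing responses, we therefore identify a price with its component in $E$, and $\mathbb{P}$ with
\begin{equation}\label{eq:omega}
\Omega=\{p\in E:\osc(p)\le\pmax\}.
\end{equation}
The $2T$ paths $s\mapsto\pm se_t$, $s\ge0$, are called the \emph{axes}.

\begin{lemma}\label{lem:basic}
The following hold for every prosumer.
\begin{enumerate}
\item $\osc(z_i(p))\le\osc(p)$. In particular, $z_i(\Omega)\subseteq\Omega$.
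\item If $\osc(p)\le\rho$, then $z_{it}(-\rho e_t)\le z_{it}(p)\le z_{it}(\rho e_t)$.
\item The path $z_i(\pm se_t)$ is piecewise linear with velocity $\pm(e_t-\one_S/|S|)$. The set $S\ni t$ starts as $[T]$ and strictly shrinks at each breakpoint. If $z_{it}$ reaches a bound on this path, it first does so at a breakpoint.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The zero-sum condition forces $\min_t p_t\le\mu\le\max_t p_t$. Clipping moves a number toward zero, so all coordinates remain in $[\min_t p_t-\mu,\max_t p_t-\mu]$.

2) We have $z_{it}=\clip_{it}(w)$, where $w$ is the smallest root of $\sum_r\clip_{ir}(w+p_r-p_t)=0$. This root is nonincreasing in each difference $p_r-p_t$, and the differences lie in $[-\rho,\rho]$.

3) On the axis $se_t$, let $S$ consist of $t$ and the hours not yet at their lower bounds. The stated motion satisfies (\ref{eq:clip}) with $d\mu/ds=1/|S|$. Once $z_{it}=h_{it}$, the response stays constant, and we set $S=\{t\}$. The negative axis is symmetric.
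\end{proof}

\subsection{The aggregator's problem}
The aggregator maximizes $(\lambda-p)^\top(d^0-d^\star(p))$ over $\mathbb{P}$. Here $\lambda$ is the market price, $d^0=\sum_ix_i^0$ is known, and $d^\star(p)=\sum_ix_i^\star(p)$. A \emph{query} posts a price in $\mathbb{P}$ and returns $d^\star(p)$ exactly, and nothing else. Knowing $d^\star$ amounts to knowing the vector $d^\star(0)=\sum_ib_i$ and the summed load shift
\begin{equation}\label{eq:D}
D(p)=d^\star(0)-d^\star(p)=\sum_ic_i\Pi_{K_i}(p).
\end{equation}
We compare $D$ with two other objects,
\begin{equation}\label{eq:M}
M_p=\sum_ic_i\,\delta_{\Pi_{K_i}(p)},\qquad \chi(z)=\sum_{i:\,z\in K_i}c_i .
\end{equation}
The measure $M_p$ is the \emph{anonymous response list}. If its atom at $v$ has mass $c$ and comes from one prosumer, then her inelasticity is $1/(2c)$ and her load shift $b_i-x_i^\star(p)$ is $cv$. The function $\chi$, the \emph{census}, is the total elasticity of the prosumers who can perform the scaled shift $z$.

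\section{Exact Leakage and Disaggregation}\label{sec:main}
The vector $D(p)$ is only the first moment of $M_p$. To see when the first moments determine the measures, it helps to allow more general constraints. Let $E$ be any nonzero Euclidean space, and let $A=-A$ be a finite set of unit vectors in $E$. An \emph{$A$-population} is a finite list of weights $c_i>0$ and polyhedra $K_i$ that contain $0$ in their interiors and have their facet normals in $A$. Define $D=\sum_ic_i\Pi_{K_i}$, and $M_p$ and $\chi$ by (\ref{eq:M}).

Polyhedral projections are piecewise affine. Thus there is a locally finite hyperplane arrangement that contains all facet hyperplanes and on whose open cells every $\Pi_{K_i}$ is affine. Both $\chi$ and the Jacobian $\nabla D$ are constant on each cell.

\begin{lemma}\label{lem:jump}
Suppose that no two vectors of $A$ are orthogonal. If the cells $C_1,C_2$ are adjacent across a hyperplane with normal $n\in A$, then
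\begin{equation}\label{eq:jump}
\nabla D(C_1)-\nabla D(C_2)=\big(\chi(C_1)-\chi(C_2)\big)\,nn^\top .
\end{equation}
\end{lemma}
\begin{proof}
By linearity, consider one polyhedron $K$ of weight one. Let $P_j$ be the Jacobian of $\Pi_K$ on $C_j$. It is symmetric and positive semidefinite, since $\Pi_K$ is the gradient of the convex function $\max_{z\in K}(p^\top z-\|z\|^2/2)$.

If $C_j\subseteq K$, then $P_j=I$. Otherwise $\Pi_K$ maps $C_j$ affinely into the boundary of $K$, hence into one facet hyperplane. In that case $P_jn_j=0$ for some $n_j\in A$.

By continuity of $\Pi_K$, the symmetric matrix $P_1-P_2$ vanishes on $n^\perp$. It therefore equals $\theta nn^\top$ for some $\theta$. If both cells lie in $K$, then $\theta=0$. If only $C_1$ does, then $P_2=I-\theta nn^\top$ is singular, so $\theta=1$. If only $C_2$ does, then likewise $\theta=-1$. If neither does, then
\begin{equation*}
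\theta(n^\top n_1)^2=-n_1^\top P_2n_1\le0,\quad
\theta(n^\top n_2)^2=n_2^\top P_1n_2\ge0 .
\end{equation*}
Both inner products are nonzero, so $\theta=0$.
\end{proof}

In words, a prosumer who already presses against one constraint cannot imitate the kink of a prosumer who meets her first.

\begin{theorem}\label{thm:leak}
Let $\Omega\subseteq E$ be closed and convex, with $0$ in its interior.
\begin{enumerate}
\item Suppose that no two vectors of $A$ are orthogonal. Consider two $A$-populations, of any sizes, whose projections map $\Omega$ into itself. This is automatic if $\Omega$ is $E$ or a ball centered at $0$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $D=D'$ on $\Omega$;
\item[(ii)] $\chi=\chi'$ on $\Omega$;
\item[(iii)] $M_p=M'_p$ for every $p\in\Omega$.
\end{enumerate}
\item If $A$ contains two orthogonal vectors, then there are two $A$-populations that satisfy (i) but neither (ii) nor (iii).
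\end{enumerate}
\end{theorem}
\begin{proof}
1) Taking first moments shows that (iii) implies (i).

Assume (i), and use one arrangement for both populations. On a cell whose closure contains $0$, we have $\nabla D=\chi I$ and $\nabla D'=\chi' I$, so $\chi=\chi'$ there. The cells that meet the interior of $\Omega$ are connected by adjacency. Across a hyperplane whose normal is not in $A$, neither census changes. Across any other hyperplane, both change by the same amount, by (\ref{eq:jump}). Thus $\chi=\chi'$ on all these cells.

Now take any $z\in\Omega$ and a small $\epsilon>0$. The point $(1-\epsilon)z$ is interior to $\Omega$ and to every polyhedron that contains $z$, and it lies outside the other polyhedra. Near this point the censuses are constant, with values $\chi(z)$ and $\chi'(z)$. This proves (ii).

Assume (ii). For $p,v\in\Omega$, define the compact convex sets
\begin{align*}
B&=\{z\in\Omega:\|z-p\|\le\|v-p\|\},\\
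B_\epsilon&=\{z\in B:(p-v)^\top(z-v)\ge\epsilon\}.
\end{align*}
Let $K$ be one of the polyhedra. Since $\Pi_K(p)\in\Omega$, we have $\Pi_K(p)=v$ exactly when $K\cap B=\{v\}$. Every $z\in B\setminus\{v\}$ satisfies $2(p-v)^\top(z-v)\ge\|z-v\|^2>0$. Consequently, for all small $\epsilon>0$,
\begin{equation*}
1[\Pi_K(p)=v]=1[K\cap B\ne\emptyset]-1[K\cap B_\epsilon\ne\emptyset].
\end{equation*}
On the span of the indicators of compact convex sets there is a linear functional $\mathcal{E}$, the Euler characteristic, that equals one on the indicator of every nonempty such set \cite[Sec.~I.7]{barvinok}. Summing the last identity with the weights $c_i$ gives
\begin{equation*}
M_p(\{v\})=\mathcal{E}(\chi 1_B)-\mathcal{E}(\chi 1_{B_\epsilon}).
\end{equation*}
The right side depends only on the values of $\chi$ on $\Omega$, and all atoms of $M_p$ lie in $\Omega$. This proves (iii).

2) Let $n_1,n_2\in A$ be orthogonal, and let $H_j=\{z:n_j^\top z\le\gamma\}$ for a small $\gamma>0$. Projections act separately in the two directions, so
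\begin{equation*}
\Pi_{H_1}+\Pi_{H_2}=\Pi_E+\Pi_{H_1\cap H_2}.
\end{equation*}
The unit-weight populations $\{H_1,H_2\}$ and $\{E,H_1\cap H_2\}$ thus satisfy (i). At $p=2\gamma(n_1+n_2)\in\Omega$, the number $\chi(p)=M_p(\{p\})$ is zero for the first and one for the second.
\end{proof}

From now on, $E$ and $\Omega$ are those of Section \ref{sec:form}.

\begin{corollary}\label{cor:game}
Two populations of the game have the same $d^\star$ on $\mathbb{P}$ if and only if they have the same $\sum_ib_i$ and the same list $M_p$ at every $p\in\mathbb{P}$. Equivalently, they have the same $\sum_ib_i$ and the same census on $\Omega$.
\end{corollary}
\begin{proof}
Within $E$, the facet normals are multiples of $e_t-\one/T$. Two different such vectors have inner product $-1/T\ne0$. Lemma \ref{lem:basic} gives the invariance of $\Omega$.
\end{proof}

\begin{remark}\label{rem:cause}
Source of the leak: Without the constraint $\one^\top x=W_i$, the normals $e_t$ would be orthogonal and (\ref{eq:pros}) would separate by hours. Prosumers of equal inelasticity could then permute their schedules independently in each hour without changing $d^\star$. It is the daily demand constraint that lets the aggregator connect the hours.
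\end{remark}

\begin{remark}
Device models: Limits on $\sum_{t\in S}x_t$ and $\sum_{t\in S'}x_t$ have normals with inner product $|S\cap S'|-|S||S'|/T$. This is nonzero when the nonempty proper sets $S,S'$ are nested or disjoint. Part 1 of Theorem \ref{thm:leak} therefore also covers state-of-charge limits that are slack under a flat price, on any centered ball of admissible prices. Ramping limits combined with hourly limits fall under part 2.
\end{remark}

\begin{remark}
Assumption \ref{ass:slack} cannot simply be dropped. Take $T=3$, $a=2$, $Q_i=0$ and all nonzero loads large. One prosumer with $c_i=3$ and positive loads has $D(p)=3p$ on $\Omega$. So do three prosumers with $c_i=2$, each of whom has zero load in a different hour.
\end{remark}

Corollary \ref{cor:game} concerns the whole function $d^\star$, which can have exponentially many affine pieces. We show next that polynomially many of its values suffice.

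\begin{assumption}\label{ass:bits}
The numbers $a$, $\pmax$, $u_i$, $W_i$ and $x_{it}^0$ are multiples of $2^{-L}$ and are at most $2^L$, for a known $L$.
\end{assumption}

Under this assumption, multiply all prices and all $K_i$ by $T2^{3L}$, and divide the $c_i$ by the same factor. The algorithms may thus suppose that all bounds $\ell_{it},h_{it}$ are integers.

\begin{lemma}\label{lem:scan}
Under Assumption \ref{ass:bits}, $O(NT^2)$ queries and polynomial time determine $D$ on all axes for $0\le s\le\pmax$. The breakpoints of $D$ on an axis are exactly those of the individual $z_i$.
\end{lemma}
\begin{proof}
Consider the axis $se_t$, as the negative one is symmetric. By Lemma \ref{lem:basic}, the slope $1-1/|S|$ of $z_{it}$ strictly drops at each breakpoint of $z_i$. Hence $f(s)=D_t(se_t)$ is concave, has at most $N(T-1)$ breakpoints, and none of them cancels. At a breakpoint, $z_{it}$ and $(|S|-1)\mu$ are integers, where $S$ is the set just before it. So $s=z_{it}+\mu$ is a fraction with denominator below $T$. A one-sided slope at a rational point thus costs two nearby queries.

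Now follow \cite{eisner}. On an interval, take the inward tangents at the two ends. If they coincide, or if their intersection lies on the graph of $f$, then $f$ is known on the interval. Otherwise a linear piece not seen before lies below the intersection, and we split the interval there. There are at most $NT$ splits. Finally, query $D$ at each breakpoint.
\end{proof}

\begin{theorem}\label{thm:algo}
Under Assumption \ref{ass:bits}, the deterministic Algorithm \ref{alg} computes $M_p$ exactly for any rational $p\in\mathbb{P}$. It makes $O(N^8T^{10})$ queries, all in $\mathbb{P}$. Its running time is polynomial in $N$, $T$, $L$ and the bit length of $p$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{algorithm}[t]
\caption{Disaggregation from Summed Responses}\label{alg}
Scan the axes (Lemma \ref{lem:scan}) and set all $\Gamma_t=\emptyset$\;
\For{each breakpoint $\pm\rho e_t$, by increasing $\rho$}{
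compute $M_{\pm\rho e_t}$ with \textsc{Follow}\;
add to $\Gamma_t$ the $t$-th coordinates of its atoms that are nonzero integers\;}
\Return $M_p$, computed with \textsc{Follow}\;
\BlankLine
\textsc{Follow} (Appendix, Part 4): track the atoms along a ray from $0$. Whenever an atom may split, weigh its possible branches by evaluating $\chi$ through (\ref{eq:jump}).
\end{algorithm}

The exponents have not been optimized. They are large because of ties, since a kink may then belong to several prosumers at once. Call a population \emph{separated} if the $u_i$ are distinct and no two prosumers have a breakpoint at the same point of an axis. With the other data fixed, the breakpoints of prosumer $i$ are proportional to $u_i$. Separation therefore excludes at most $2T^3$ values of each ratio $u_i/u_j$.

\begin{theorem}\label{thm:generic}
For a separated population under Assumption \ref{ass:bits}, $O(NT^2)$ queries and polynomial time yield an exact formula for $d^\star$ on $\mathbb{P}$. For each prosumer whose response is not affine on $\mathbb{P}$, they also yield
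\begin{enumerate}
\item her inelasticity $u_i$ and her shift function $b_i-x_i^\star(\cdot)$ on all of $\mathbb{P}$;
\item a vector $\hat b_i\le b_i$, with equality in every hour in which some admissible price drives her demand to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:scan}. At a breakpoint on the axis $se_t$, one prosumer changes her set from $S$ to $S'\subsetneq S$. The slope of $D$ then jumps by
\begin{equation*}
c_i\big(\one_S/|S|-\one_{S'}/|S'|\big).
\end{equation*}
This vector is negative on $S'$, equals $c_i/|S|$ on $S\setminus S'$, and vanishes elsewhere. It reveals $S$, $S'$ and $c_i$. Negative axes are symmetric. Since the $c_i$ are distinct, they sort the breakpoints by prosumer. This gives $z_i$ on every axis, for each prosumer who has a breakpoint with $s<\pmax$.

Put $\hat h_{it}=z_{it}(\pmax e_t)$, $\hat\ell_{it}=z_{it}(-\pmax e_t)$ and $\hat K_i=\{z\in E:\hat\ell_i\le z\le\hat h_i\}$. Then $\hat K_i\subseteq K_i$. By Lemma \ref{lem:basic}, $z_i(p)\in\hat K_i$ for all $p\in\Omega$, so $z_i=\Pi_{\hat K_i}$ on $\Omega$. The same lemma shows that $\hat b_i=c_i\hat h_i$ has the stated property.

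A prosumer without such a breakpoint has $\hat h_{it}=-\hat\ell_{it}=(1-1/T)\pmax$. Hence $\Omega\subseteq\hat K_i$, and $z_i(p)=p$ on $\Omega$. The total weight of these prosumers is $\chi(0)$, which is read from the initial slope, minus the weights already found. This completes the formula (\ref{eq:D}).
\end{proof}

The aggregator's objective, and hence its set of exact equilibrium prices, is then determined without further communication. No claim is made about the time needed to maximize that objective.

When the $u_i$ may be equal, they no longer label the prosumers across prices. What can be linked then depends on the size of the population. For $1\le k\le T-1$, call a population \emph{$k$-responsive} if, for every set $J$ of $k$ hours, the price $\pmax\one_J$ drives every prosumer's demand to zero throughout $J$. The aggregator's target is
\begin{equation*}
\nu=\sum_ic_i\,\delta_{h_i}.
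\end{equation*}
If the vectors $h_i=2u_ib_i$ are distinct, then $\nu$ is the list of all pairs $(u_i,b_i)$. It then gives each $W_i=\one^\top b_i$. It also gives each schedule $x_i^0$ if the ratio $Q_i/W_i$ is known.

\begin{theorem}\label{thm:threshold}
Let $1\le k\le T-1$.
\begin{enumerate}
\item Suppose that a population is $k$-responsive and $N<2^k$. Then every $k$-responsive population of any size with the same $d^\star$ has the same $\nu$. Under Assumption \ref{ass:bits}, $\nu$ is computed in polynomial time with at most $NT$ calls of Algorithm \ref{alg}.
\item For every $a\ge1$ and $\pmax>0$, there are two $k$-responsive populations of $2^k$ prosumers each that have the same $d^0$ and the same $d^\star$ on $\mathbb{P}$. All their prosumers have one inelasticity, and no profile $b_i$ occurs in both.
\end{enumerate}
\end{theorem}
\begin{proof}
1) For $|J|=k$, responsiveness means that $z_{it}(\pmax\one_J)=h_{it}$ for all $t\in J$. Thus $\nu$ and $M_{\pmax\one_J}$ have the same marginal on $J$. By Corollary \ref{cor:game}, $d^\star$ determines every marginal of $\nu$ on at most $k$ hours. Each one costs a single call of Algorithm \ref{alg}.

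We extend prefixes one hour at a time, using the halving idea of \cite{wigderson}. Suppose that the marginal on the first $t\ge0$ hours is known, and let $X$ be its support. Let $Y\subseteq X$ be the set of prefixes not yet extended to hour $t+1$. Starting from $Y$, repeatedly choose a coordinate on which the current set is not constant, and keep a smallest class of equal values. This ends with one prefix $y$ and a set $J$ of at most $\lfloor\log_2N\rfloor\le k-1$ hours. No other member of $Y$ agrees with $y$ on $J$.

Take the marginal on $J\cup\{t+1\}$ and subtract the known contributions of $X\setminus Y$. The remaining mass that agrees with $y$ on $J$ gives exactly the weighted extensions of $y$. Remove $y$ from $Y$ and repeat. In total, at most $NT$ marginals are used. Each deduction relies only on these marginals and on the prefix measure already found. It therefore applies equally to any other $k$-responsive population with the same $d^\star$.

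2) Fix a set $G$ of $k+1$ hours and $0<\gamma\le1/(2T)$. Choose $\eta>0$ with
\begin{equation}\label{eq:eta}
(1+\gamma)\frac{T}{T-k}\le\frac{\pmax}{\eta}<\frac{T}{T-k-1},
\end{equation}
where the right side is infinite if $k=T-1$. For each $R\subseteq G$, define a prosumer by
\begin{equation*}
u=\eta/2,\quad b=\one+\gamma\one_R,\quad W=\one^\top b,\quad x^0=b+2T\one .
\end{equation*}
Assumption \ref{ass:slack} holds. Since $W\le2T<ax_t^0$, the limits $x\le ax^0$ are redundant. So $K_R=\{z\in E:z\le\eta b\}$.

At the price $\pmax\one_J$ with $|J|=k$, take $\mu=\eta\sum_{t\in J}b_t/(T-k)$ in (\ref{eq:clip}). The left inequality in (\ref{eq:eta}) gives $\pmax-\mu\ge\eta(1+\gamma)$. This $\mu$ therefore yields a zero sum, and all hours of $J$ are emptied.

Every $z\in\Omega$ has $z_t<\eta$ for some $t\in G$. For $k=T-1$, this follows from the zero sum. For smaller $k$, the opposite would force $\osc(z)\ge\eta T/(T-k-1)>\pmax$. Adding this hour $t$ to $R$, or removing it, does not affect whether $z\in K_R$. The prosumers with $|R|$ even and those with $|R|$ odd therefore have the same census on $\Omega$. Since $|G|\ge2$, they also have the same $\sum b$ and $\sum x^0$. Corollary \ref{cor:game} completes the proof.
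\end{proof}

\begin{remark}
Privacy: For the $71$ buildings considered in \cite{source}, $7$-responsiveness would suffice for reconstruction, whatever ties their data contain. Whether it holds there depends on the inelasticities and the price cap, and we have not tested it.
\end{remark}

\section{Worked Example}\label{sec:example}
Take $T=3$, $a=2$, $\pmax=5$, $Q_i=0$ and $u_i=1/2$. Population I has the schedules $(1,1,4)$ and $(2,2,4)$. Population II has $(1,2,4)$ and $(2,1,4)$. Post the prices $s(8,7,0)$, identified with $s(3,2,-5)\in E$, for $0\le s\le3/5$. Direct calculation gives the following.
\begin{enumerate}
\item In both populations, the slope of $D$ starts at $(6,4,-10)$, so $\chi(0)=2$.
\item In both, the slope jumps by $\frac32(-2,1,1)$ at $s=1/3$. This vector is a facet normal, and (\ref{eq:jump}) shows that $\chi$ drops to one.
\item In population I, the only other jump is $\frac72(0,-1,1)$, at $s=3/7$. It is orthogonal to the first jump, because the same prosumer has met a second limit. The census stays at one.
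\item In population II, the only other jump is $(1,-2,1)$, at $s=1/2$. It is again a facet normal, because the other prosumer has met her first limit. The census drops to zero.
\end{enumerate}
The totals thus reveal whether the two small loads belong to the same building. Without the daily demand constraint, the two populations would be indistinguishable (Remark \ref{rem:cause}).

The results have two limitations. First, the algorithms choose prices adaptively and need exact answers. They do not show that the roughly one hundred random samples used in \cite{source} are enough for an attack. Second, the recovered records are anonymous, so attaching names to them requires outside information.

\section{Conclusion and Future Work}\label{sec:concl}
Under Assumption \ref{ass:slack}, the cumulative best response consists of exactly two pieces of information: the total flat-price demand, and the anonymous response lists at all admissible prices. The lists can be extracted in polynomial time. They can be linked into individual records for generic inelasticities, and for $k$-responsive populations below the sharp size $2^k$. Secure summation alone therefore does not protect the prosumers from an aggregator that chooses its trial prices.

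Open problems include the amount of noise needed to prevent disaggregation and the number of uniformly random prices that permit it.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:algo}}
All bounds are integers, and all prices are taken in $E$.

\subsubsection{Part 1: Walls and Cells}
A \emph{wall} is a hyperplane $n^\top q=j$ with $j\in\Z$ and $n=|S|e_t-\one_S$, where $t\in S$ and $|S|\ge2$. Every facet hyperplane is a wall, with $S=[T]$. We use the following fact repeatedly.

\smallskip
($*$) \emph{Let $v\in E$ be integral outside $S$, let $q-v$ be constant on $S$, and let $|S|\ge2$. If $v_t\in\Z$ for some $t\in S$, then $q$ lies on a wall with normal $n=|S|e_t-\one_S$.}
\smallskip

Indeed, $n^\top q=n^\top v=|S|v_t+\sum_{r\notin S}v_r\in\Z$.

Let $S(v)$ be the set of nonintegral coordinates of $v$. Let $P_S$ be the orthogonal projector onto the vectors of $E$ supported on $S$, with $P_\emptyset=0$.

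Suppose that $q$ lies on no wall. Put $v=z_i(q)$ and $S=\{t:\ell_{it}\le q_t-\mu\le h_{it}\}$. If $|S|\ge2$, then ($*$) gives $S=S(v)$. The inequalities that define $S$ are then strict, and $z_i$ has Jacobian $P_S$ near $q$. If $|S|\le1$, then $v$ is integral, and (\ref{eq:clip}) shows that $z_i$ is constant near $q$. Hence $z_i$ is affine on each cell of the walls, and
\begin{equation}\label{eq:cell}
z_i(q')=v+P_{S(v)}(q'-q)
\end{equation}
on the closure of the cell of $q$. In particular, Lemma \ref{lem:jump} applies to this arrangement.

Call $q$ \emph{generic} if it lies on no wall and no point $sq$ with $0<s\le1$ lies on two walls. Call finite sets $\Gamma_t\subset\Z\setminus\{0\}$ \emph{complete below $\rho$} if $\Gamma_t$ contains every bound $\ell_{it}$ or $h_{it}$ that $z_{it}(q)$ attains at some $q$ with $\osc(q)<\rho$. Write $|\Gamma|=\sum_t|\Gamma_t|$. In Parts 2--4, such sets are given for some $0<\rho\le\pmax$. Part 5 constructs them, and Part 6 specifies the small perturbations.

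\subsubsection{Part 2: Evaluating the Census}
Let $w$ have no integral coordinate, with $\osc(w)<\rho$. A small perturbation makes $w$ generic without changing $\chi(w)$. The value $\chi(0)$ is known from the axis scan.

If the segment $[0,w]$ leaves $K_i$ at $sw$, then $z_i(sw)=sw$ attains a bound. So $\chi$ changes only where $sw_t\in\Gamma_t$ for some $t$. Each such point lies on exactly one wall, whose unit normal $n$ is parallel to $e_t-\one/T$. By (\ref{eq:jump}), the slope of $s\mapsto D(sw)$ jumps there by the change in $\chi$ times the nonzero vector $nn^\top w$. Three nearby queries measure this jump. Thus $\chi(w)$ costs at most $3|\Gamma|$ queries.

\subsubsection{Part 3: Weighing a Candidate Atom}
Let $\osc(q)<\rho$, and let $v\in E$ have a nonintegral coordinate $r$. We compute $M_q(\{v\})$. By Lemma \ref{lem:basic}, it is zero unless $\osc(v)<\rho$, which we now assume.

Let $J=[T]\setminus S(v)$. For each $i$ with $v\in K_i$, let $I_i\subseteq J$ be the set of hours in which $v$ attains a bound of $K_i$. Such a bound is an upper bound if $v_t>0$ and a lower bound if $v_t<0$.

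For $Y\subseteq J$, move the nonzero coordinates in $Y$ slightly toward zero. Move all other coordinates in $J$ slightly away from zero, and restore the zero sum in coordinate $r$. At the resulting point, Part 2 returns
\begin{equation*}
g(Y)=\sum_{i:\ v\in K_i,\ I_i\subseteq Y}c_i .
\end{equation*}
If $g(J)>0$, one pass of deletions finds an inclusion-minimal $Y$ with $g(Y)>0$. Since the weights are positive, $Y$ is one of the sets $I_i$, and $g(Y)$ is the total weight of the prosumers with $I_i=Y$. Subtract their term from $g$ and repeat. After $O(NT)$ evaluations, all the sets $I_i$ and their total weights are known.

Put $\mu=q_r-v_r$. By (\ref{eq:clip}), a prosumer with $v\in K_i$ has $z_i(q)=v$ exactly when $q_t-v_t=\mu$ for $t\notin I_i$ and $v_t(q_t-v_t-\mu)\ge0$ for $t\in I_i$. This test depends only on $I_i$. Adding the weights of the sets that pass it gives $M_q(\{v\})$.

\subsubsection{Part 4: Following a Ray}
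First let $p$ be generic, with $\osc(p)<\rho$. For small $s>0$, we have $M_{sp}=\chi(0)\delta_{sp}$. Starting there, alternate the next two steps until $s=1$.

\emph{Branching.} Suppose that $M_{sp}$ is known and $s<1$. Choose $s'\in(s,1]$ such that no wall is met in $(s,s']$. On this interval, a prosumer who starts at an atom $v$ of $M_{sp}$ either stays there or moves with velocity $P_Sp$ for some $S$ with $|S|\ge2$.

In the second case, continuity shows that $v$ is integral outside $S$ and that $sp-v$ is constant on $S$. Suppose that an hour $r\notin S$ has the same value of $sp-v$. Then ($*$) puts $sp$ on a wall whose normal has support $S\cup\{r\}$. By genericity, there is at most one such hour. Hence $S$ is a level set of $sp-v$ with at most one hour removed. This leaves at most $2T$ possibilities for each atom.

Weigh the distinct nonintegral candidates $v+(s'-s)P_Sp$ by Part 3. This finds all nonintegral atoms of $M_{s'p}$, which are exactly the moving ones. Trace them back to time $s$ by (\ref{eq:cell}) and subtract them from $M_{sp}$. What remains is the stationary mass, so $M_{s'p}$ is known.

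\emph{Advancing.} Move each atom $v$ of $M_{s'p}$ along
\begin{equation*}
v(\sigma)=v+(\sigma-s')P_{S(v)}p,
\end{equation*}
and put $y(\sigma)=\sigma p-v(\sigma)$. Stop at $\sigma=1$ or at the first \emph{alarm}. An alarm occurs when, for some atom,
\begin{itemize}
\item $v_t(\sigma)\in\Gamma_t$ for some $t\in S(v)$, or
\item $y_t(\sigma)=y_r(\sigma)$ for two distinct hours that are not both in $S(v)$.
\end{itemize}
Either event puts $\sigma p$ on a wall. This follows from ($*$), or from $\sigma(p_t-p_r)\in\Z$ if neither hour is in $S(v)$. In particular, there is no alarm at $s'$.

We claim that these trajectories are the true ones up to the stopping time. By (\ref{eq:clip}), a point $z\in K_i$ equals $z_i(q)$ exactly when $q_t-z_t\le q_r-z_r$ for all $t,r$ with $z_t<h_{it}$ and $z_r>\ell_{ir}$. Before an alarm, the order of the coordinates of $y$ does not change. A prosumer at $v$ therefore follows $v(\sigma)$ at least until a coordinate in $S(v)$ reaches one of her bounds. Her true response then attains that bound, so it lies in $\Gamma_t$ and raises an alarm. This proves the claim. Set $s$ to the stopping time.

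To count the alarms, fix $i$ and consider the $2T$ lines $\mu=sp_t-\ell_{it}$ and $\mu=sp_t-h_{it}$ in the $(s,\mu)$-plane. They form $O(T^2)$ convex faces, and (\ref{eq:clip}) is affine on each. The zero-sum points of one face form a convex set, so they contribute one linear piece of $s\mapsto z_i(sp)$. On a linear piece, each of the at most $|\Gamma|+T^2$ alarm equations holds at most once. Altogether there are $O(NT^2(|\Gamma|+T^2))$ alarms.

Finally, let $p$ be any rational price with $\osc(p)\le\rho$. Choose a generic $p'$ with $\osc(p')<\rho$ that is closer to $p$ than every wall missing $p$. Then $p$ lies in the closure of the cell of $p'$, and (\ref{eq:cell}) converts $M_{p'}$ into $M_p$. This is the procedure \textsc{Follow}.

\subsubsection{Part 5: Discovering the Bounds}
Suppose that $z_{it}(q)$ attains a bound and $\osc(q)<\rho$. By parts 2 and 3 of Lemma \ref{lem:basic}, the same bound is attained at a breakpoint $\pm\rho'e_t$ with $\rho'<\rho$. It is then the $t$-th coordinate of an atom of $M_{\pm\rho'e_t}$.

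By induction, whenever Algorithm \ref{alg} reaches a breakpoint $\pm\rho e_t$, its sets are complete below $\rho$. This is what \textsc{Follow} needs at that price. After the loop, the sets are complete below $\pmax$, so the final call is correct.

\subsubsection{Part 6: Queries and Precision}
There are at most $2NT^2$ breakpoints, and each adds at most $N$ numbers. Hence $|\Gamma|\le2N^2T^2$. One call of \textsc{Follow} has $O(N^3T^4)$ alarms. Each alarm produces $O(NT)$ candidates, each candidate needs $O(NT)$ census values, and each value costs $O(N^2T^2)$ queries. With $O(NT^2)$ calls, the total is $O(N^8T^{10})$.

Suppose that $q\in\Omega$ lies on no wall but is not generic. Then $sn^\top q=j$ and $sn'^\top q=j'$ for nonparallel wall normals $n,n'$ and nonzero integers with $|j|,|j'|\le T\pmax$. So $(j'n-jn')^\top q=0$. All nongeneric points of $\Omega$ therefore lie on hyperplanes $m^\top q\in\Z$, where $m\in E$ is a nonzero integer vector with $\|m\|_1\le\kappa=4T^2\lceil\pmax\rceil$.

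Let $w$ be rational with common denominator $\beta$. Each such hyperplane that misses $w$ is at sup-distance at least $1/(\beta\kappa)$ from it. This bound, together with the gap $\rho-\osc(w)$ where it must be preserved, fixes every small step above.

To make $w$ generic, add the component in $E$ of $(\epsilon,\epsilon^2,\dots,\epsilon^T)$, with $0<\epsilon<1/(2\beta\kappa)$. This changes $m^\top w$ by $\sum_tm_t\epsilon^t$. That number is nonzero, because its first nonzero term dominates, and it is smaller than $1/\beta$ in absolute value. The new value is therefore not an integer.

Alarm times have the form $j/(n^\top p)$. An atom at time $s$ is $sP_Sp$ plus a vector with denominator at most $T$, and its mass is a sum of some of the $c_i$. Bit lengths thus do not accumulate from one alarm to the next. The perturbations are nested only to a constant depth, so all numbers have polynomial length and the running time is polynomial. \hfill$\blacksquare$

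\end{document}
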